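# An Approximation Dichotomy for Subgraph GNNs on Semidefinite Relaxations via Localized Pebbling Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are now used as fast surrogates for semidefinite programming (SDP) solvers. Dense cubic layers can represent linear SDPs in general, and the cheaper layers of subgraph GNNs suffice for Max-Cut. It has been unclear whether such cheaper networks can at least *approximate* other basic relaxations. We show that they cannot. Our main result is a pair of $n$-vertex graphs that no node-based subgraph GNN distinguishes, although one has an independent set of size $n^{2/3-o(1)}$ and the other is covered by $n^{1/3+o(1)}$ cliques. The Lovász number, and every other parameter between these two quantities, therefore has an approximation gap of at least $n^{1/3-o(1)}$. For localized Folklore Weisfeiler-Lehman tests we prove a gap of $\Omega(n^{1/4})$ on Schrijver's relaxation. Without cross-subgraph aggregation, even the Max-Cut relaxation has a constant gap, for any fixed number of marked nodes. On these three relaxations, each test in the subgraph hierarchy is thus either exact or inapproximable, and we determine which.

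## 1. Introduction

Semidefinite relaxations give strong bounds for combinatorial problems, but they are expensive to solve repeatedly. This has motivated replacing the solver by a GNN. Qian and Morris (2026) proved that a network based on the Folklore Weisfeiler-Lehman test (2-FWL) can represent the solutions of linear SDPs, at cubic cost per layer. Chen et al. (2026) lowered the cost to $O(n^2+nm)$ for the Max-Cut relaxation of a graph with $n$ vertices and $m$ edges. They used the predicted bounds in branch and bound, and suggested the approach as a blueprint for other structured convex problems. Their sparse layer is in effect a subgraph GNN layer.

The natural next case is the Lovász number, the basic relaxation for independent sets, cliques and coloring. The impossibility results of Qian and Morris say little here, because they concern *exact* representation and a surrogate only has to be close. In their experiments, the weaker baselines come within about 1% of the optimum on clique and independent set relaxations. To our knowledge, the following question has been open: *can a network that is too weak to represent a semidefinite relaxation still approximate its value on every graph?*

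**Subgraph GNNs cannot approximate the Lovász number.** We construct two graphs that receive the same output from every node-based subgraph GNN. The independence number of the first is almost the square of the clique cover number of the second (Theorem 4.1). Computational hardness plays no role in this failure. The Lovász number separates the two graphs in polynomial time, and so does localized 2-FWL, which has the same cost per layer as a subgraph GNN.

**A dichotomy across the hierarchy.** We answer the question for all nine tests in the hierarchy of Zhang et al. (2023), and for the relaxations of Goemans–Williamson, Lovász and Schrijver. Whenever a test fails to determine one of these values, it also fails to approximate it (Corollary 4.6). The gap is at least a constant for the first relaxation and polynomial in $n$ for the other two.

**Technical contributions.** Zhang et al. separated their tests through pebbling games on twisted Fürer graphs, in which the aggregation scheme controls how much Duplicator must commit to in one move. We turn this idea into a linear independence condition on a system of constraints. Under this condition *all* constraints can be twisted at once, in any way, without the test noticing. We then build systems in which the twist changes the optimum drastically. The main one rests on a Behrend-type family of large subspaces, each with a basis that avoids all the others.

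## 2. Formalizing Tests and Relaxations

**Notations.** Graphs are finite, simple and, unless stated otherwise, connected. We write $\mathcal V$ for the vertex set, $N(v)$ and $N[v]$ for open and closed neighborhoods, and $\{\!\{\ \}\!\}$ for multisets. The adjacency matrix, Laplacian, identity and all-ones matrix are $A$, $L$, $I$ and $J$. The entrywise product is $\circ$.

**Color refinement tests.** We use the tests of Zhang et al. (2023). Each repeatedly hashes the color $c(u,v)$ of a vertex pair together with the following data.

| Test | Aggregated data |
|---|---|
| $\mathsf{SWL}$ | $\{\!\{c(u,w):w\in N(v)\}\!\}$ |
| $\mathsf{PSWL}$ | that of $\mathsf{SWL}$, and $c(v,v)$ |
| $\mathsf{GSWL}$ | that of $\mathsf{SWL}$, and $\{\!\{c(w,v):w\in\mathcal V\}\!\}$ |
| $\mathsf{SSWL}$ | that of $\mathsf{SWL}$, and $\{\!\{c(w,v):w\in N(u)\}\!\}$ |
| $\mathsf{LFWL}(2)$ | $\{\!\{(c(u,w),c(w,v)):w\in N[v]\}\!\}$ |
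| $\mathsf{SLFWL}(2)$ | the same pairs, for $w\in N[u]\cup N[v]$ |
| $\mathsf{FWL}(2)$ | the same pairs, for $w\in\mathcal V$ |

In the first four tests, the initial color records whether $u=v$. The output pools over $v$ and then $u$ ($\mathsf{VS}$), or in the opposite order ($\mathsf{SV}$). The order matters only for $\mathsf{SWL}$ and $\mathsf{PSWL}$. In the last three tests, the initial color also records adjacency, and the output is the multiset of all colors.

Two graphs are *equivalent* under a test if their outputs agree after every number of iterations. We write $\mathsf A\preceq\mathsf B$ if $\mathsf B$-equivalence implies $\mathsf A$-equivalence. Zhang et al. (2023, Sections 3–5) prove that node-based subgraph GNNs give equal outputs on $\mathsf{SSWL}$-equivalent graphs, and that

$$\mathsf{SWL(VS)}\preceq\mathsf{SWL(SV)}\preceq\mathsf{PSWL(SV)}\preceq\mathsf{GSWL}\preceq\mathsf{SSWL}\preceq\mathsf{SLFWL}(2)\preceq\mathsf{FWL}(2),$$

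$$\mathsf{PSWL(VS)}\preceq\mathsf{PSWL(SV)},\qquad \mathsf{PSWL(VS)}\preceq\mathsf{LFWL}(2)\preceq\mathsf{SLFWL}(2).$$

**Marking several nodes.** The *$k$-marking test* runs ordinary color refinement once for each tuple $(u_1,\dots,u_k)$, with $u_i$ marked by the label $i$. It then pools the results into nested multisets, first over $u_k$ and last over $u_1$. The $(k+1)$-marking test bounds the $k$-th order subgraph networks of Qian et al. (2022) under either pooling order, since the extra mark can be spent on $v$. In particular, the 2-marking test bounds both versions of $\mathsf{SWL}$.

**Relaxations.** With $X$ ranging over positive semidefinite matrices, define

$$\mathrm{GW}(G)=\max\{\tfrac14\langle L,X\rangle: I\circ X=I\},\qquad \vartheta(G)=\max\{\langle J,X\rangle:\operatorname{tr}X=1,\ A\circ X=0\}.$$

Define $\vartheta'(G)$ like $\vartheta(G)$, with all entries of $X$ also required to be nonnegative. These relaxations are due to Goemans and Williamson (1995), Lovász (1979) and Schrijver (1979). They satisfy

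$$\mathrm{MaxCut}\le\mathrm{GW},\qquad \alpha\le\vartheta'\le\vartheta\le\bar\chi,$$

where $\alpha$ is the independence number and $\bar\chi$ is the least number of cliques covering the vertices.

**Definition 2.1.** The *gap* of a test $\mathsf A$ on a positive graph parameter $f$ is the largest ratio $f(G)/f(H)$ over $\mathsf A$-equivalent $n$-vertex graphs. The test is *exact* for $f$ if the gap is 1 for all $n$.

A network bounded by $\mathsf A$ has the same output on $G$ and $H$. A gap $\gamma$ therefore forces a multiplicative error of at least $\sqrt\gamma$ on one of them. If the output must be a valid upper bound on $f$, as in branch and bound, the error is at least $\gamma$. Both statements hold for any depth, width and weights.

## 3. Pebbling Games on Constraint Systems

In the $\mathsf{SSWL}$ game, Spoiler announces which of two pebbles he will slide along an edge. Duplicator's reply has to respect the stationary pebble and that one edge. In the Folklore games, Spoiler chooses the pebble only after her reply, so she has to respect both pebbles. The next definition is designed around this difference.

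**Definition 3.1.** A *system* over a prime field $\mathbb F_p$ consists of:

- a finite set of *blocks*, where block $x$ has a set $V_x$ of variables and a linear code $C_x\subseteq\mathbb F_p^{V_x}$;
- a set of unordered pairs $xy$ of distinct blocks, called *checks*, each with one variable $\ell(xy)\in V_x\cap V_y$.

The system is *free* if, for all blocks $x\ne y$ and all $\ell\in V_y$, every assignment to $(V_x\cap V_y)\cup\{\ell\}$ extends to a word of $C_y$.

A *twist* $\tau$ assigns a vector $\tau_x\in\mathbb F_p^{V_x}$ to each block. The graph $G_\tau$ has vertices $(x,\xi)$ with $\xi\in\tau_x+C_x$. The vertices of one block form a clique, called its *fiber*. For $x\neq y$, the vertices $(x,\xi)$ and $(y,\eta)$ are adjacent exactly when $xy$ is a check and $\xi,\eta$ differ at $\ell(xy)$.

In the untwisted graph $G_0$, the vertices $(x,0)$ are independent and the fibers form a clique cover. Hence

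$$\alpha(G_0)=\bar\chi(G_0)=\text{the number of blocks}.\tag{1}$$

**Theorem 3.2.** For every free system and every twist $\tau$:

1. $G_0$ and $G_\tau$ are $\mathsf{SSWL}$-equivalent, and so are their complements.
2. If $|V_x\cap V_y|=1$ for every check $xy$, then $G_0$ and $G_\tau$ are $\mathsf{SLFWL}(2)$-equivalent.

Duplicator's strategy is to keep the difference of the two pebbled assignments, on their shared variables, the same in both graphs. Sliding a pebble adds a condition on one more variable, and freeness lets her meet it. Appendix A gives the proof in counting form.

## 4. Quantitative Separation Results

### 4.1. Subgraph GNNs

**Theorem 4.1.** For infinitely many $n$, there are $\mathsf{SSWL}$-equivalent $n$-vertex graphs $G$ and $H$ with

$$\alpha(G)\ge n^{2/3-o(1)},\qquad \bar\chi(H)\le n^{1/3+o(1)}.$$

Thus $\mathsf{SSWL}$ has gap at least $n^{1/3-o(1)}$ on every parameter between $\alpha$ and $\bar\chi$.

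Besides $\vartheta$ and $\vartheta'$, this covers the Shannon capacity, the minrank and the fractional clique cover number. Passing to complements, $\mathsf{SSWL}$ confuses a $k$-colorable graph with a graph containing a clique of size $k^{2-o(1)}$.

In the proof, the blocks are the points of an affine plane, and each line carries its own variables. The twist gives the points of a line distinct assignments, and each pair of points checks a variable on which they differ. This turns the independent sets that meet every fiber into cliques. The difficulty is to keep the fibers small while the system stays free. The next lemma achieves this.

**Lemma 4.2.** Let $g,M\ge2$ and $d=gM$, and let $p>3d+1$ be prime. There are $d!/(g!)^M$ sets of $d-M$ linearly independent vectors in $\mathbb F_p^d$ such that no vector of one set lies in the span of another set.

For suitable parameters, both the number of sets and the size of each span are $(p^d)^{1-o(1)}$. The lemma and the theorem are proved in Appendix B.

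### 4.2. Localized Folklore tests

**Theorem 4.3.** For every power of two $q\ge8$, there are $\mathsf{SLFWL}(2)$-equivalent graphs $G$ and $H$ on $n=q^4$ vertices with

$$\alpha(G)=\vartheta'(G)=n^{3/4},\qquad \vartheta'(H)\le18\sqrt n.$$

Here the blocks are quadratic polynomials. Two blocks that share two variables are left non-adjacent, which hides their relation from localized aggregation. The nonnegativity constraints of $\vartheta'$ still apply to such pairs. The proof is in Appendix C.

### 4.3. Networks without cross-subgraph aggregation

**Theorem 4.4.** For every $k$, there are arbitrarily large graphs $G$ and $H$, equivalent under the $k$-marking test, with

$$\mathrm{GW}(H)\le(1-10^{-5})\,\mathrm{MaxCut}(G).$$

The constant is small, but it does not depend on $k$. The proof is in Appendix D.

### 4.4. The dichotomy

To show that these lower bounds extend to no further test in the hierarchy, we need the matching positive statements. They are close to known results (see Section 5), and we do not count them among our contributions. Appendix E proves them in the form required here.

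**Proposition 4.5.** $\mathsf{PSWL(VS)}$ is exact for $\mathrm{GW}$, $\mathsf{LFWL}(2)$ is exact for $\vartheta$, and $\mathsf{FWL}(2)$ is exact for $\vartheta'$.

The inclusions of Section 2 now decide every case.

**Corollary 4.6.** The gaps are as follows. Each lower bound holds for infinitely many $n$.

| Test | $\mathrm{GW}$ | $\vartheta$ | $\vartheta'$ |
|---|---|---|---|
| $\mathsf{SWL}$ (either pooling) | $\ge1+10^{-5}$ | $\ge n^{1/3-o(1)}$ | $\ge n^{1/3-o(1)}$ |
| $\mathsf{PSWL}$ (either pooling), $\mathsf{GSWL}$, $\mathsf{SSWL}$ | exact | $\ge n^{1/3-o(1)}$ | $\ge n^{1/3-o(1)}$ |
| $\mathsf{LFWL}(2)$, $\mathsf{SLFWL}(2)$ | exact | exact | $\ge n^{1/4}/18$ |
| $\mathsf{FWL}(2)$ | exact | exact | exact |

**Remark 4.7.** The graphs of Theorems 4.1 and 4.3 are dense. However, disjoint copies of a free system form a free system, and taking copies preserves the ratios. On disconnected graphs of maximum degree at most $\Delta$ and arbitrarily large order, we thus get gaps $\Delta^{1/3-o(1)}$ and $\Delta^{1/4}/18$ for infinitely many $\Delta$.

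## 5. Discussions with prior works

**Regarding neural SDP solvers.** Qian and Morris (2026) showed that their variable-constraint versions of 1-WL and 2-WL fail to represent SDP solutions exactly, while their version of 2-FWL succeeds. Chen et al. (2026) showed that the sparse test $\delta$-MC-WL suffices for Max-Cut. With the adjacency matrix as its input, that test uses the two aggregations of $\mathsf{SSWL}$ without their order. Theorem 4.1 therefore applies to it. By Theorem 4.3, moving to localized Folklore layers does not help once nonnegativity constraints are added.

**Regarding semidefinite relaxations of isomorphism.** Mančinska et al. (2020) characterized the semidefinite and doubly nonnegative relaxations of graph isomorphism by partially coherent algebras and by 2-FWL, respectively. Roberson and Seppelt (2023) related the former to homomorphism counts from outerplanar graphs. Together with the two papers above, these works are the source of the ideas behind Proposition 4.5. They describe when graphs must agree, whereas we measure how far graphs can disagree under weaker tests. Sason (2023) constructed cospectral graphs with different Lovász numbers.

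**Regarding definable inapproximability.** Atserias and Dawar (2019) used pebbling games to prove approximation lower bounds against every fixed level of the WL hierarchy. Such pairs are $\mathsf{FWL}(2)$-equivalent, so they agree on all three of our relaxations. Our pairs have to fool one test while being separated by a slightly stronger one. This is why the finer games of Zhang et al. (2023) are needed.

## 6. Related Work

**GNNs as approximation algorithms.** Sato et al. (2019) derived approximation ratios for GNNs from distributed local algorithms. Yau et al. (2024) showed that message passing on randomly initialized vectors can solve SDP relaxations of constraint satisfaction problems. Our bounds concern deterministic invariant networks and do not cover random features or node identifiers.

**Spectral and distance encodings.** The spectral invariant networks of Zhang et al. (2024) are bounded by $\mathsf{PSWL}$. So is refinement by shortest path and hitting time distances (Zhang et al., 2023). Theorem 4.1 applies to both.

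**Constructions.** Twisting goes back to Cai et al. (1992) and Fürer (2001). The graphs $G_\tau$ are variants of the conflict graphs of Feige et al. (1996). Atserias et al. (2019) compared such graphs for a linear system and its homogeneous version. We differ in checking only one shared variable per pair. Lemma 4.2 uses the sphere argument of Behrend (1946), in the spirit of the induced matchings of Alon et al. (2012). Polynomials as sets with small intersections appear in Nisan and Wigderson (1994).

## 7. Conclusion

For the three relaxations studied here, asking only for a close approximation does not lower the expressive power that a network needs within the subgraph hierarchy. The Max-Cut relaxation constrains vertices and needs $\mathsf{PSWL}$. The Lovász number constrains edges and needs $\mathsf{LFWL}(2)$. Schrijver's relaxation constrains all pairs and needs $\mathsf{FWL}(2)$.

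### 7.1. Open directions

**Regarding the optimal gaps.** We have not shown that the exponents $1/3$ and $1/4$ are optimal, and we have not optimized the constant $10^{-5}$.

**Regarding few colors.** Both parameters in Theorem 4.1 grow with $n$. We do not know whether a 3-colorable graph can be $\mathsf{SSWL}$-equivalent to a graph with an arbitrarily large clique.

# Appendix

Appendix A proves the equivalence theorem. Appendices B, C and D give the three constructions. Appendix E proves the positive statements.

## A. Proof of Theorem 3.2

For vertices $u=(x,\xi)$ and $v=(y,\eta)$ of $G_\tau$, define the *type*

$$\operatorname{tp}(u,v)=\bigl(x,\ y,\ (\eta-\xi)|_{V_x\cap V_y}\bigr).$$

The type determines whether $u$ and $v$ are equal or adjacent, and it determines $\operatorname{tp}(v,u)$. Call a quantity *determined* if it depends on $u$, $v$ and $\tau$ only through $\operatorname{tp}(u,v)$.

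Fix a block $z$ and a vector $\delta\in\mathbb F_p^{V_x\cap V_z}$. Let $W$ be the set of vertices $w=(z,\zeta)$ with $\operatorname{tp}(u,w)=(x,z,\delta)$. We use two facts.

**(a)** *The size of $W$ depends only on $x$, $z$ and $\delta$.* If $z=x$, it is 1 for $\delta\in C_x$ and 0 otherwise. If $z\ne x$, it is $|C_z|\,p^{-|V_x\cap V_z|}$ by freeness.

**(b)** *If $yz$ is a check with variable $\ell$, then the multiset of values $\zeta(\ell)-\eta(\ell)$ over $W$ is determined.* If $\ell\in V_x$, then $\ell$ belongs to all three blocks, and the value is always $\delta(\ell)-(\eta-\xi)(\ell)$. If $\ell\notin V_x$, then $z\ne x$, and freeness makes $\zeta(\ell)$ uniform on $W$.

*Part 1.* We count the neighbors of $v$ in $W$.

- If $z=y$, they are all elements of $W$ other than $v$. Whether $v\in W$ is determined.
- If $yz$ is a check, their number is determined by (b).
- Otherwise there are none.

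Thus $\{\!\{\operatorname{tp}(u,w):w\in N(v)\}\!\}$ is determined. By symmetry, so is $\{\!\{\operatorname{tp}(w,v):w\in N(u)\}\!\}$. By induction, the $\mathsf{SSWL}$ color after each iteration is a function of the type, and this function does not depend on $\tau$.

By (a), the multiset of types in a row or column depends only on the block of its vertex. Since fiber sizes do not depend on $\tau$, the pooled outputs agree. Fact (a) also gives the number of non-neighbors of $v$ in $W$, so the same argument applies to the complements.

*Part 2.* It suffices to show that the multiset of pairs $(\operatorname{tp}(u,w),\operatorname{tp}(w,v))$ over $w\in N[u]\cup N[v]$ is determined. Such a pair tells us whether $w\in N[u]\cup N[v]$. We may therefore count the pairs over the whole fiber of $z$, for each block $z$ that equals $x$ or $y$ or forms a check with one of them. By symmetry there are two cases.

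- If $z=y$, then $w$ is specified by $\delta'=\eta-\zeta$, which ranges over $C_y$. This vector gives $\operatorname{tp}(w,v)$. Subtracting its restriction from the last entry of $\operatorname{tp}(u,v)$ gives $\operatorname{tp}(u,w)$.
- If $yz$ is a check, then $V_y\cap V_z=\{\ell\}$. So $\operatorname{tp}(w,v)$ is given by $\eta(\ell)-\zeta(\ell)$, and (a) and (b) give the counts.

The induction and the pooling step are as in Part 1. ∎

## B. Proof of Theorem 4.1

### B.1. Proof of Lemma 4.2

Let $\Omega\subset\mathbb Z^d$ consist of the vectors in which each of $3,6,\dots,3M$ occurs exactly $g$ times. Then $|\Omega|=d!/(g!)^M$. All these vectors have the same Euclidean norm and the same coordinate sum $\Sigma=3gM(M+1)/2$. Since $p>3d+1$, the prime $p$ does not divide $\Sigma$.

For $v\in\Omega$, let $Z_v\subset\mathbb F_p^d$ be the space of vectors whose sum over each level set of $v$ is zero. It has a basis of $d-M$ vectors of the form $e_i-e_j$ with $v_i=v_j$. Let $\mathcal B_v$ consist of the corresponding vectors $v+e_i-e_j$. Since $\Sigma\not\equiv0\pmod p$, we have $v\notin Z_v$. Hence $\mathcal B_v$ is linearly independent over $\mathbb F_p$.

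Suppose that $v'\ne v$ and that $w=v'+e_i-e_j\in\mathcal B_{v'}$ lies in the span of $\mathcal B_v$. Then $w\equiv\lambda v+z\pmod p$ for some $z\in Z_v$. Summing the coordinates gives $\lambda=1$. So $w$ and $v$ have congruent sums over every level set of $v$. These sums lie between $0$ and $3d+1<p$, and are therefore equal as integers.

Since $v$ is constant on its level sets, it follows that $\langle w,v\rangle=\|v\|^2$ over the reals. Put $\delta=v-v'$. Equality of norms gives $\langle v',v\rangle=\|v\|^2-\tfrac12\|\delta\|^2$. Using $v'_i=v'_j$, we obtain

$$\tfrac12\|\delta\|^2=v_i-v_j=\delta_i-\delta_j\le\sqrt2\,\|\delta\|.$$

Thus $\|\delta\|\le2\sqrt2<3$. This is impossible, because $\delta$ is nonzero and its entries are multiples of 3. ∎

### B.2. Concrete construction

**Parameters.** Let $g\ge3$, $M=2^g$ and $d=gM$. By Bertrand's postulate, there are primes $p$ and $q$ with

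$$3d+1<p\le7d,\qquad (M/4)^d\le q\le2(M/4)^d.$$

From $d!\ge(d/3)^d$ and $g!\le g^g$, we get $|\Omega|\ge(M/3)^d\ge q+1$. We also have $p^{d-M}\ge M^{d(1-1/g)}=(M/2)^d\ge q$.

**The system.** The blocks are the $q^2$ points of the affine plane $\mathbb F_q^2$. Assign a different set from Lemma 4.2 to each of the $q+1$ directions. For a line $\Lambda$, write $\mathcal B(\Lambda)$ for the set assigned to its direction. Put

$$V_x=\{(\Lambda,w):x\in\Lambda,\ w\in\mathcal B(\Lambda)\}.$$

For $h\in\mathbb F_p^d$, define the word $c_{x,h}(\Lambda,w)=\langle w,h\rangle$, and let $C_x=\{c_{x,h}:h\in\mathbb F_p^d\}$.

Every direction occurs at every point, so the kernel of $h\mapsto c_{x,h}$ does not depend on $x$. Let $K$ be its index. Then $|C_x|=K$ and $q\le p^{d-M}\le K\le p^d$.

Two distinct points share exactly the variables of the line $\Lambda$ through them. By Lemma 4.2, $\mathcal B(\Lambda)$ is independent and remains so after adding any one vector assigned to another direction. The system is therefore free.

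**Twist and checks.** The variables of a line admit $p^{d-M}\ge q$ assignments. Choose $\tau$ so that, on every line, the $q$ points give distinct assignments to the variables of that line. These choices concern disjoint sets of variables and so do not interfere. Make every pair $xy$ a check, where $\ell(xy)$ is a variable of their line at which $\tau_x$ and $\tau_y$ differ.

**The two graphs.** Let $G=G_0$ and $H=G_\tau$. Both have $n=q^2K$ vertices. They are connected, since any two fibers are joined by an edge. By Theorem 3.2 they are $\mathsf{SSWL}$-equivalent, and $\alpha(G)=q^2$ by (1).

For each $h$, the set

$$\{(x,\ \tau_x+c_{x,h}):x\in\mathbb F_q^2\}$$

is a clique of $H$. Indeed, $c_{x,h}$ and $c_{y,h}$ agree at $\ell(xy)$, while $\tau_x$ and $\tau_y$ do not. There are $K$ distinct such cliques and they cover $H$, so $\bar\chi(H)\le K$.

Finally,

$$1\le\frac{\log K}{\log q}\le\frac{g+\log_2(7g)}{g-2},$$

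and the right side tends to 1 as $g\to\infty$. Hence $K=q^{1+o(1)}$ and $n=q^{3+o(1)}$, which proves the theorem. ∎

**Insight into Theorem 4.1.** The spans assigned to two directions overlap heavily, although neither contains a basis vector of the other. Duplicator can match all variables of one line and one variable of a second line, which is all that $\mathsf{SSWL}$ asks. She cannot match arbitrary values on two whole lines, which Folklore aggregation would require.

## C. Proof of Theorem 4.3

### C.1. Concrete construction

Let $D$ be an additive subgroup of index two in $\mathbb F_q$, and put $t=|D|=q/2$. The blocks are the $q^3$ polynomials $f=f_2z^2+f_1z+f_0$ over $\mathbb F_q$. Set

$$V_f=\{(a,f(a)):a\in D\},$$

and regard binary assignments to $V_f$ as functions on $D$. Let $C_f$ consist of the $q$ affine functions $D\to\mathbb F_2$.

Distinct blocks share at most two variables. Any three distinct points of $D$ are affinely independent over $\mathbb F_2$, so the system is free. The checks are the pairs of blocks that share exactly one variable. The twist is

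$$\tau_f(a)=\operatorname{Tr}(a^5f_2),$$

where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace.

The graphs $G=G_0$ and $H=G_\tau$ have $q^4$ vertices. Two blocks form a check if they differ by a nonzero scalar multiple of $z-a$ or $(z-a)^2$ with $a\in D$. These polynomials span the space, so both graphs are connected. They are $\mathsf{SLFWL}(2)$-equivalent by Theorem 3.2, and $\alpha(G)=\vartheta'(G)=q^3$ by (1).

### C.2. Bounding the relaxation

Let $X$ be feasible for $\vartheta'(H)$, and write $q^3X$ as the Gram matrix of vectors $y_{f,\xi}$. For $S\subseteq D$, put

$$U_S(f)=\sum_{\xi}(-1)^{\sum_{a\in S}\xi(a)}\,y_{f,\xi}.$$

Vectors in one fiber are orthogonal, so $\mathbb E_f\|U_S(f)\|^2=1$. With $s=\|\mathbb E_fU_\emptyset(f)\|^2$, we have $\langle J,X\rangle=q^3s$. It remains to show that $s\le9/t$.

**Fourier preliminaries.** The additive characters of the polynomial space are $f\mapsto(-1)^{\operatorname{Tr}\psi(f)}$, where $\psi$ ranges over the $\mathbb F_q$-linear functionals. Let $U$ be a vector-valued function with $\mathbb E\|U\|^2=1$, so that $\sum_\psi\|\widehat U(\psi)\|^2=1$. Write $g_{ab}=(z-a)(z-b)$, and let $\mathrm{ev}_a$ denote evaluation at $a$. With $\lambda$ uniform in $\mathbb F_q$, define

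$$Q_{ab}(U)=\mathbb E_{f,\lambda}\langle U(f),U(f+\lambda g_{ab})\rangle=\sum_{\psi(g_{ab})=0}\|\widehat U(\psi)\|^2,\qquad R_a(U)=\sum_{\psi\in\mathbb F_q\mathrm{ev}_a}\|\widehat U(\psi)\|^2.$$

The map $b\mapsto\psi(g_{ab})=\psi(z(z-a))-b\,\psi(z-a)$ vanishes identically if $\psi\in\mathbb F_q\mathrm{ev}_a$. Otherwise it has at most one zero. So for every $b$ and every nonempty $B\subseteq\mathbb F_q$,

$$Q_{ab}(U)\ge R_a(U),\qquad \mathbb E_{b\in B}\,Q_{ab}(U)\le R_a(U)+\frac1{|B|}.\tag{2}$$

The lines $\mathbb F_q\mathrm{ev}_a$ meet pairwise only in zero. Hence

$$R_a(U_\emptyset)\ge s,\qquad \mathbb E_{a\in D}\,R_a(U_\emptyset)\le s+\frac1t.\tag{3}$$

**Step 1 (edges).** Let $a\in D$ and $b\notin D$. The blocks $f$ and $f'=f+\lambda g_{ab}$ are equal or form a check at $a$. In either case, $\langle y_{f,\xi},y_{f',\eta}\rangle=0$ unless $\xi(a)=\eta(a)$. Thus $Q_{ab}(U_{\{a\}})=Q_{ab}(U_\emptyset)\ge s$. Averaging over the $t$ values $b\notin D$ and applying (2) gives

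$$R_a(U_{\{a\}})\ge s-\frac1t.\tag{4}$$

**Step 2 (nonnegativity).** Let $a\ne b$ both lie in $D$. Any two signs $\sigma,\sigma'\in\{\pm1\}$ satisfy $\sigma\sigma'\ge\sigma+\sigma'-1$. Apply this to $(-1)^{\xi(a)+\eta(a)}$ and $(-1)^{\xi(b)+\eta(b)}$. Multiply by $\langle y_{f,\xi},y_{f',\eta}\rangle\ge0$, sum over $\xi,\eta$, and average over $f,\lambda$. This gives

$$Q_{ab}(U_{\{a,b\}})\ge Q_{ab}(U_{\{a\}})+Q_{ab}(U_{\{b\}})-Q_{ab}(U_\emptyset).$$

By (2) and (4), each of the first two terms on the right is at least $s-1/t$. By (2) and (3), the average of $Q_{ab}(U_\emptyset)$ over $a\ne b$ in $D$ is at most $s+1/t+1/(t-1)$. Therefore

$$\mathbb E_{a\ne b}\,Q_{ab}(U_{\{a,b\}})\ge s-\frac5t.\tag{5}$$

**Step 3 (the twist).** Fix a nonzero $\delta\in D$ and let $b=a+\delta$. Put

$$h(a)=a^5+(a+\delta)^5=\delta a^4+\delta^4a+\delta^5.$$

Every assignment in the fiber of $f$ has the form $\xi=\tau_f+\varphi$ with $\varphi$ affine. So

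$$\xi(a)+\xi(b)=\operatorname{Tr}(h(a)f_2)+\varphi(0)+\varphi(\delta).$$

It follows that $U_{\{a,b\}}(f)=(-1)^{\operatorname{Tr}(h(a)f_2)}\,W(f)$, where $W$ depends on $\delta$ but not on $a$, and $\mathbb E\|W\|^2=1$.

Multiplication by a character shifts Fourier coefficients, and $g_{ab}$ is monic. Hence

$$Q_{ab}(U_{\{a,b\}})=\sum_{\psi:\ \psi(g_{a,a+\delta})=h(a)}\|\widehat W(\psi)\|^2.$$

For fixed $\psi$, the value $\psi(g_{a,a+\delta})$ is a polynomial of degree at most two in $a$, while $h$ has degree four. Each $\psi$ therefore contributes for at most four values of $a$. So the left side of (5) is at most $4/t$.

We conclude that $s\le9/t=18/q$, and hence $\vartheta'(H)\le18q^2$. ∎

## D. Proof of Theorem 4.4

### D.1. Concrete construction

Lubotzky et al. (1988) construct connected 18-regular graphs of arbitrarily large girth whose least adjacency eigenvalue is at least $-2\sqrt{17}$. Let $F$ be such a graph with girth greater than $4^k$, and orient its edges arbitrarily. For $\sigma\in\{\pm1\}$, build a graph $\Gamma_\sigma$ as follows.

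- For each vertex $x$ of $F$, add two adjacent vertices $x^+,x^-$.
- For each edge $e=xy$, add two adjacent vertices $e^+,e^-$.
- For each $e=xy$ and each $\xi\in\{\pm1\}^4$ with $\xi_1\xi_2\xi_3\xi_4=\sigma$, add a clique on six vertices $(e,\xi,1),\dots,(e,\xi,6)$. Join the first four to $e^{\xi_1}$, $e^{\xi_2}$, $x^{\xi_3}$ and $y^{\xi_4}$, respectively. Call these four edges *links*.

The vertices indexed by $e$ form the *gadget* of $e$. Let $G=\Gamma_{-1}$ and $H=\Gamma_{+1}$.

### D.2. The values

The edges of $\Gamma_\sigma$ are partitioned into cliques $K$, namely the 6-cliques and the remaining single edges. Given a unit vector at every vertex, let $r_K$ be the sum of the vectors in $K$. The objective of the relaxation equals

$$\tfrac14\sum_K\bigl(|K|^2-\|r_K\|^2\bigr)=T-\tfrac14\sum_K\|r_K\|^2,$$

where $T=|V(F)|+105|E(F)|\le106|E(F)|$.

In $G$, give $x^\pm$ and $e^\pm$ the values $\pm1$. For $j\le4$, give $(e,\xi,j)$ the value $-\xi_j$. These four values sum to $\pm2$, so the last two vertices can balance the clique. Every $r_K$ vanishes, and $\mathrm{MaxCut}(G)=T$.

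In $H$, take any unit vectors and fix $e=xy$. Let $g$ be the vector at $e^+$, and let $w_e$ be the sum of the vectors at $x^+$ and $y^+$. Let $D_e$ be the sum of $\|r_K\|^2$ over the cliques that meet the gadget of $e$.

For $\xi=(1,1,1,1)$, add the vectors $r_K$ of the four links and subtract that of the 6-clique. The result is $2g+w_e$ minus two unit vectors. By Cauchy–Schwarz,

$$\|w_e+2g\|\le2+\sqrt{5D_e}.$$

Do the same for $\xi=(-1,-1,1,1)$, noting that the vector at $e^-$ is $r_{\{e^+,e^-\}}-g$. This gives

$$\|w_e-2g\|\le2+\sqrt{(5+2^2)D_e}.$$

The parallelogram law now yields $4+\|w_e\|^2\le(2+3\sqrt{D_e})^2$.

The eigenvalue bound gives $\mathbb E_e\|w_e\|^2\ge2-4\sqrt{17}/18>1$. By concavity, $5\le(2+3\sqrt{\mathbb E_eD_e})^2$, so $\mathbb E_eD_e>0.006$. No clique meets two gadgets. Therefore

$$\mathrm{GW}(H)\le T-0.0015\,|E(F)|\le(1-10^{-5})\,T.$$

### D.3. Duplicator's strategy

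**Good sign functions.** Call a partial function $s:V(F)\to\{\pm1\}$ *$j$-good* if $s_xs_y=(-1)^l$ whenever $x,y$ lie in its domain and are joined by a walk of length $l\le2^j$. The empty function is $2k$-good.

For $1\le j\le2k$, a $j$-good function extends to any new vertex $x$ as a $(j-1)$-good function. If a walk of length $l\le2^{j-1}$ joins $x$ to a vertex $y$ of the domain, set $s_x=(-1)^ls_y$. Concatenating two such walks shows that this is unambiguous. If there is no such walk, set $s_x=1$. Closed walks of these lengths are even, by the girth assumption.

**Placing the marks.** Partition each graph into *cells*, namely the pairs $\{x^+,x^-\}$ and the gadgets. In each of $k$ rounds, Duplicator defines a bijection from $G$ to $H$ cell by cell. For a given cell, she extends her current $s$ to the one or two vertices of $F$ that underlie it. She then uses the map

$$x^\epsilon\mapsto x^{s_x\epsilon},\qquad e^\epsilon\mapsto e^\epsilon,\qquad (e,\xi,j)\mapsto\bigl(e,(\xi_1,\xi_2,s_x\xi_3,s_y\xi_4),j\bigr).\tag{6}$$

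For a gadget, goodness gives $s_xs_y=-1$, so (6) maps it onto the corresponding gadget of $H$. Spoiler marks a vertex and its image, and Duplicator keeps the extension that she used for that cell. Each round takes at most two extensions, so she can play all $k$ rounds.

**Refining the marked graphs.** Extend the final $s$ arbitrarily to all of $V(F)$. Each unmarked gadget has an automorphism that exchanges $e^+$ with $e^-$, negates $\xi_1$ and $\xi_2$, and fixes the rest of the graph. The orbits of the group generated by these automorphisms form an equitable partition. Every mark, every $x^\pm$, and every vertex of a marked gadget is a singleton class. Match these singletons by (6), which preserves the edges among them.

For either value of $\sigma$, an unmarked gadget has the class $\{e^+,e^-\}$ and one class of size two for each triple $(\xi_3,\xi_4,j)$. Each of $e^+,e^-$ has one neighbor in its own class. A vertex of class $(\xi_3,\xi_4,j)$ has the following neighbors:

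- one in each class $(\xi_3,\xi_4,j')$ with $j'\neq j$;
- one in $\{e^+,e^-\}$ if $j\le2$;
- $x^{\xi_3}$ if $j=3$, and $y^{\xi_4}$ if $j=4$.

The counts in the reverse directions follow from the class sizes. Match $\{e^+,e^-\}$ with itself, and match $(\xi_3,\xi_4,j)$ in $G$ with $(s_x\xi_3,s_y\xi_4,j)$ in $H$. The two equitable partitions then have the same sizes, marks and neighbor counts. So color refinement gives the same result on the two marked graphs.

Each mark was placed through a bijection. Backward induction over the $k$ rounds shows that the nested multisets agree. ∎

## E. Proof of Proposition 4.5

Let $G$ and $H$ be equivalent under the test in question, and refine until their joint coloring is stable. Let $\mathcal W$ be the space of matrix pairs $(M_G,M_H)$ whose entries are a common function of the color. All operations on pairs are componentwise. The space $\mathcal W$ contains $I$ and is closed under entrywise operations. Since the color histograms agree, the two matrices of a pair have the same sum of entries and the same trace.

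**Multipliers.** Let $\mathcal S=\{S:\mathcal WS\subseteq\mathcal W\}$. This is a unital algebra contained in $\mathcal W$. Stability gives the following for all $M\in\mathcal W$:

- for all three tests, $A\in\mathcal S$ and $I\circ M\in\mathcal S$;
- for $\mathsf{LFWL}(2)$, also $A\circ M\in\mathcal S$;
- for $\mathsf{FWL}(2)$, also $M\in\mathcal S$.

Any spectral function of a symmetric element of $\mathcal S$ lies in $\mathcal S$, by polynomial interpolation on the union of the two spectra. This includes the projection $[\,\cdot\,]_+$ onto the positive semidefinite cone. We have $L=I\circ A^2-A\in\mathcal S$. By connectivity, $J/n$ is the projection onto $\ker L$, so $J\in\mathcal S$.

**Regularization.** Each relaxation maximizes $\langle C,X\rangle$ over $X\succeq0$ in a closed convex set $\mathcal K$, where $C\in\{L/4,J\}\subset\mathcal S$. Let $\rho(X)$ be $X$ minus its projection onto $\mathcal K$. Explicitly:

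- for $\mathrm{GW}$, $\rho(X)=I\circ X-I$;
- for $\vartheta$, $\rho(X)=A\circ X+\frac{\operatorname{tr}X-1}{n}I$;
- for $\vartheta'$, add $(J-I-A)\circ\min(X,0)$ to the previous expression.

In each case $\rho$ maps $\mathcal W$ into $\mathcal S$. For $\varepsilon>0$, let $X_\varepsilon$ maximize

$$\Phi(X)=\langle C,X\rangle-\tfrac\varepsilon2\|X\|^2-\tfrac1{2\varepsilon}\|\rho(X)\|^2$$

over $X\succeq0$, where the norm is the Frobenius norm.

On this cone, $\|X\|\le\operatorname{tr}X\le n+\sqrt n\,\|\rho(X)\|$. Comparing $\Phi(X_\varepsilon)$ with $\Phi$ at an optimal solution shows that, as $\varepsilon\to0$, the matrix $X_\varepsilon$ stays bounded and $\rho(X_\varepsilon)\to0$. The same comparison shows that every limit point is optimal. It therefore suffices to prove that $X_\varepsilon\in\mathcal W$, because $\langle C,X_\varepsilon\rangle$ is then the same for both graphs.

**The case of $\vartheta'$.** Here $\mathcal S=\mathcal W$. Projected gradient ascent on $\Phi$ from $X=0$, with a small common step size, stays in $\mathcal W$. It converges to $X_\varepsilon$, since $\Phi$ is smooth and strongly concave.

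**The cases of $\mathrm{GW}$ and $\vartheta$.** We use a dual iteration in the manner of Malick (2004). The set $\mathcal K$ is affine, and $\rho$ takes values in its normal space. For $Y$ in that space, put

$$X(Y)=\varepsilon^{-1}[C-Y]_+,\qquad \Psi(Y)=\varepsilon Y-\rho(X(Y)).$$

The projection $[\,\cdot\,]_+$ is monotone and nonexpansive. So $\Psi$ is $(\varepsilon+1/\varepsilon)$-Lipschitz, and

$$\langle\Psi(Y)-\Psi(Y'),Y-Y'\rangle=\varepsilon\|Y-Y'\|^2-\langle X(Y)-X(Y'),Y-Y'\rangle\ge\varepsilon\|Y-Y'\|^2.$$

Thus $Y\mapsto Y-\eta\Psi(Y)$ is a contraction for a small $\eta>0$ that depends only on $\varepsilon$. Its iterates from $0$ stay in $\mathcal S$, and so does its fixed point $Y$.

At the fixed point, $X=X(Y)$ satisfies $\nabla\Phi(X)=(C-Y)-[C-Y]_+$. This matrix is negative semidefinite and orthogonal to $X$, which is the optimality condition on the cone. Hence $X_\varepsilon=X(Y)\in\mathcal W$. ∎
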